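# Is an aligned diffusion model still a diffusion model? The cost of scores after Wasserstein alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference-time alignment takes the scores of a base law $P$ and returns samples from a reward-aligned law. We ask whether it can also return the *scores* of that law. With KL regularization it can, whenever sampling is tractable. With Wasserstein regularization the two tasks separate, even for concave rewards, where sampling is easy. For every concave quadratic reward we determine the cost of the aligned scores: up to polynomial factors it is $e^{\Theta(\Gamma)}$, where $\Gamma$ is an explicit measure of the anisotropy of the proximal map. The lower bound is unconditional. In particular, shrinking half of the $d$ coordinates by a factor $1+\gamma$ preserves efficient score access exactly when $\gamma=O(\sqrt{\log d/d})$. Under standard cryptographic assumptions, we also give two explicit instances whose aligned scores have no polynomial-size circuits. In one, the reward is an arbitrarily weak quadratic. In the other, the base is uniform on a cube and the KL-aligned scores are easy. Low-rank Lipschitz rewards, in contrast, remain tractable.

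## 1 Introduction

A pre-trained diffusion model provides more than samples. It provides the scores of its law at every noise level, and algorithms for guidance, editing and posterior inference are built on those scores. Reward alignment is one such use. Given a base law $P$ and a reward $r$, it targets

$$\operatorname*{argmax}_Q\ \mathbb E_Q[r]-\lambda D(Q,P).$$

Moitra, Risteski and Rohatgi [MRR26b] showed that the choice of $D$ determines which rewards can be handled. When $D$ is KL divergence, they sample for convex low-dimensional rewards. When $D=W_2^2$, the optimizer is the image of $P$ under a proximal map, and they sample for concave rewards and for low-dimensional Lipschitz rewards.

These algorithms consume scores but produce only samples. To align the result a second time, or to store it as a fine-tuned score network, one needs the scores of the aligned law. In the KL geometry they come for free (Proposition 2.2). We study what they cost in the Wasserstein geometry.

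- **The cost for quadratic rewards.** For $r(x)=-x^\top Bx$ with $B\succeq0$, the proximal map is $T=(I+B/\lambda)^{-1}$. Let $t_1\ge\dots\ge t_d$ be its eigenvalues, and define
$$\Gamma:=\sum_{i=1}^{\lfloor d/2\rfloor}\log\frac{t_i^2+t_{d+1-i}^2}{2\,t_i\,t_{d+1-i}}.\tag{1}$$
For every $B$, the aligned scores cost $e^{\Theta(\Gamma)}$ in the worst case over $P$, up to polynomial factors (Theorem 3.1). An aligned sample costs one base sample and a matrix multiplication.

- **Low-rank rewards.** For a Lipschitz reward of rank $k$, a near-optimal law has scores computable in time exponential only in $k$ (Theorem 3.4).

- **Explicit hard instances.** Assuming that learning parity with noise (LPN) is hard, an arbitrarily weak quadratic reward turns a law whose scores are easy at every point into one with no small score network (Theorem 4.1). Assuming only one-way functions, a smooth concave reward does the same to the uniform law on a cube (Theorem 4.3).

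For sampling, concave rewards favor the Wasserstein geometry [MRR26b]. For scores the comparison can reverse: in the last instance, the KL-aligned law is log-concave and its scores are easy.

### 1.1 Related work

Montanari and Vu [MV25] exhibit laws that are easy to sample and conjecturally hard to denoise. Theorem 4.1 shows that such a law can be a nearly isometric linear image of one that is easy to denoise.

Denoising $T_\#P$ for linear $T$ is a linear inverse problem with a typical measurement. The closest hardness result is due to Gupta et al. [GJP+24], who assume one-way functions. Their measurement discards coordinates, and their base scores are accurate in $L^2$. In Theorem 4.1 the measurement matrix is arbitrarily close to the identity, and the base scores are available everywhere to any precision. Theorem 3.1 needs no assumption and gives matching bounds for each matrix. Bruna and Han [BH24] use isotropic denoisers for anisotropic problems under conditions on the prior and the measurement. They and [MRR26a] also prove hardness of worst-case quadratic tilts. Those results do not address typical measurements. Transport-regularized fine-tuning of flow maps is studied in [M+26].

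We borrow several ideas. The closure of score oracles under isotropic conditioning appears in [H+25, McD26]. Our importance sampling analysis follows [CD18]. The instance behind our lower bound is a form of Valiant's light bulb problem [Val88]. Section 4 uses soft covering [HV93], XOR sharing against partial leakage as in [LP07], and a variant of the periodic encoding in [GJP+24].

## 2 Preliminaries

### 2.1 General preliminaries

**Notation.** Let $\mathcal B(C)$ be the centered Euclidean ball of radius $C$, and $\phi_\sigma$ the density of $\mathcal N(0,\sigma^2I)$. For a law $P$, write

$$p_\sigma:=P*\phi_\sigma,\qquad P^{y,\sigma}(dx):=\frac{\phi_\sigma(y-x)P(dx)}{p_\sigma(y)},\qquad m_P(y,\sigma):=\int x\,P^{y,\sigma}(dx).$$

Since $m_P(y,\sigma)=y+\sigma^2\nabla\log p_\sigma(y)$, the denoiser $m_P$ is equivalent to the score. A rescaling gives the variance-preserving convention of [MRR26b].

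**Oracle access.** The base $P$ is supported in $\mathcal B(C)$ for a known $C\ge1$. A query $(y,\sigma,\ell)$, with $\ell\ge1$ an integer, returns some vector within $2^{-\ell}C$ of $m_P(y,\sigma)$ and has *cost* $\ell$. Any precision is therefore available, but the algorithm pays for the digits it reads. Running times include this cost.

**Definition 2.1.** A possibly randomized map $\hat m$ is an *$\epsilon$-denoiser for $Q$ at level $\sigma$* if $\mathbb E\|\hat m(Y)-m_Q(Y,\sigma)\|^2\le\epsilon^2$ for $Y\sim Q*\phi_\sigma$.

We use the sampler of [CCL+23], which tolerates inverse-polynomial score errors. In time $\mathrm{poly}(d,C,1/\epsilon)$, it samples a law on $\mathcal B(C)$ within $W_2$-distance $\epsilon$ of $P$. It also applies to every posterior $P^{u,\tau}$, because completing the square gives

$$m_{P^{u,\tau}}(y,\sigma)=m_P\big(s^2(u/\tau^2+y/\sigma^2),\,s\big),\qquad s^{-2}=\tau^{-2}+\sigma^{-2}.\tag{2}$$

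### 2.2 KL alignment preserves scores

The KL-aligned law is $Q\propto e^{r/\lambda}P$. The following simple observation is our baseline.

**Proposition 2.2.** *Fix $r$ and $\lambda$. Suppose an algorithm samples the KL-aligned law to $W_2$-error $\epsilon/2$ for every base supported in $\mathcal B(C)$. Then $\lceil4C^2/\epsilon^2\rceil$ calls to it give an $\epsilon$-denoiser for the aligned law at any level.*

*Proof.* The posterior $Q^{y,\sigma}$ is the KL alignment of $P^{y,\sigma}$, whose oracle is given by (2). Sample it repeatedly, project onto $\mathcal B(C)$, and average. ∎

### 2.3 Wasserstein alignment

Fix $\lambda>0$. The objective $\mathbb E_Q[r]-\lambda W_2^2(Q,P)$ is maximized by $Q=T_\#P$, where

$$T(x)\in\operatorname*{argmax}_{z}\ \{r(z)-\lambda\|z-x\|^2\}.$$

The optimal value is the $P$-average of this maximum [MRR26b]. We let $z$ range over $\mathbb R^d$. In our hard instances $T$ maps the support of $P$ into $\mathcal B(C)$, so they also apply when $z$ is confined to that ball.

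Call a law *$\alpha$-optimal* if its objective is within $\alpha$ of the optimum. By the next lemma, all our lower bounds extend to every $\alpha$-optimal law on $\mathcal B(C)$ when $\alpha/\lambda$ is a small enough inverse polynomial. The accuracy changes only by a constant factor.

**Lemma 2.3.** *Let $r$ be concave, let $Q=T_\#P$, and let $Q'$ be $\alpha$-optimal, with $Q$ and $Q'$ supported in $\mathcal B(C)$. Put $\Delta=\sqrt{\alpha/\lambda}$. After projection onto $\mathcal B(C)$, an $\epsilon$-denoiser for $Q'$ at level $\sigma$ is an $O(\epsilon+\Delta+C\sqrt{\Delta/\sigma})$-denoiser for $Q$.*

## 3 The cost of Wasserstein-aligned scores via anisotropy

Let $r(x)=-x^\top Bx$ with $B\succeq0$. A linear term would only translate the aligned law. Set $\kappa:=1/t_d=1+\|B\|_{\rm op}/\lambda$, and recall $\Gamma$ from (1).

**Theorem 3.1 (Concave quadratic rewards).** *There is an absolute constant $K$ such that the following hold for every $d$, $B$ and $\lambda$.*

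*(a) For every $\sigma,\epsilon>0$, there is an oracle algorithm that is an $\epsilon$-denoiser for $T_\#P$ at level $\sigma$ for all $P$ supported in $\mathcal B(C)$, and runs in time*
$$e^{K\Gamma}\cdot\mathrm{poly}(d,C,\kappa,\sigma,1/\sigma,1/\epsilon).$$

*(b) Suppose $\Gamma\ge K\log(2d\kappa)$. Set $C=K\sqrt{d\log(2\kappa)}$, $\sigma=1/\kappa$ and $\epsilon=1/(K\kappa^3\sqrt d)$. Any algorithm with the accuracy guarantee in (a) has worst-case oracle cost at least $e^{\Gamma/40}$, whatever its computational power.*

Thus, when $\kappa\le\mathrm{poly}(d)$, the aligned scores are computable in polynomial time if and only if $\Gamma=O(\log d)$.

For example, let $B=\gamma\lambda\Pi$ for an orthogonal projection $\Pi$ of rank $k\le d/2$. Then $\Gamma\asymp k\gamma^2$ for $\gamma\le1$, and $\Gamma\asymp k\log(1+\gamma)$ for $\gamma\ge1$. With $k=d/2$, the threshold is $\gamma\asymp\sqrt{\log d/d}$, and every fixed $\gamma>0$ costs $e^{\Theta(d)}$.

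We state the two main ingredients here and give complete proofs in Appendix B. The first reweights isotropic posteriors with random centers.

> **Algorithm 1: ReweightedDenoiser**
>
> **Input:** observation $y$, level $\tau$, shift law $\nu$, functions $g$ and $F$, sample size $N$.
> 1. For $j=1,\dots,N$, draw $V_j\sim\nu$, then draw $X_j\sim P^{y-V_j,\tau}$ using (2).
> 2. Compute $p_\tau(y-V_j)/p_\tau(0)$ by integrating the score along a segment.
> 3. Return the average of the $F(X_j,V_j)$, with weights proportional to $p_\tau(y-V_j)\,g(X_j,V_j,y)$.

**Lemma 3.2 (Reweighting).** *Let $(X,V,Y)$ have law $P(dx)\,\nu(dv)\,\phi_\tau(y-v-x)\,g(x,v,y)\,dy$, with $g>0$. Let $q$ be the density of $Y$, and set*
$$w:=p_\tau(Y-V)\,g(X,V,Y)/q(Y).$$
*Suppose $H\ge1$ bounds $\mathbb Ew^{1/4}$, $\mathbb E\|Y\|^2$ and the second moment of $\nu$. For $x\in\mathcal B(C)$ and $v\in\operatorname{supp}\nu$, suppose that $\|F\|\le H$, that $F$ is $1$-Lipschitz in $x$, and that $\log g$ is $H(1+\|y\|)$-Lipschitz in $x$.*

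*Then Algorithm 1 estimates $\mathbb E[F(X,V)\mid Y]$ with mean squared error at most $\epsilon^2$, in time $\mathrm{poly}(d,C,H,\tau,1/\tau,1/\epsilon)$. Here a draw from $\nu$ or an evaluation of $g$ or $F$ counts as one step.*

The second ingredient identifies $\Gamma$, up to a constant factor, with a conditional mutual information. Let $e_i$ be orthonormal eigenvectors of $T$, and put $h=\lfloor d/2\rfloor$ and $i'=d+1-i$. For $i\le h$, let $a_i$ and $b_i$ be the coordinates along $(e_i+e_{i'})/\sqrt2$ and $(e_i-e_{i'})/\sqrt2$. If $d$ is odd, we fix the remaining coordinate to zero and ignore it.

In the *reference model*, $a,b\sim\mathcal N(0,I_h)$ are independent and $Y=T(a,b)+Z/\kappa$, with $Z$ standard Gaussian. Let $q_0$ be the density of $Y$. Define

$$R(a,b,y):=\frac{\phi_{1/\kappa}(y-T(a,b))}{q_0(y)},\qquad R_1(a,y):=\mathbb E_bR,\qquad R_2(b,y):=\mathbb E_aR,$$

where $\mathbb E_a$ and $\mathbb E_b$ integrate against $\mathcal N(0,I_h)$.

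**Lemma 3.3 (Reference model).** *Each of $\log R_1$, $\log R_2$ and $\log\frac R{R_1R_2}$ is a sum of $h$ independent terms distributed as*
$$-\tfrac12\log(1-\rho^2)+\tfrac\rho2(G^2-G'^2),\tag{3}$$
*where $G,G'$ are independent standard Gaussians. In the $i$-th term, $\rho\in(-1,1)$ depends only on $t_i,t_{i'},\kappa$. Moreover,*
$$\mathcal I:=\mathbb E\log R_1=\mathbb E\log R_2\le\tfrac h2\log(2\kappa^2),\qquad J:=\mathbb E\log\tfrac R{R_1R_2}\in[\Gamma/4,\Gamma].$$
*Given $Y$, the coordinates of $a$ are independent Gaussians of variance at least $1/(2\kappa^2)$.*

**Proof overview for Theorem 3.1.** After applying $T^{-1}$, the observation is $X$ plus anisotropic noise. For (a), we compare this with isotropic noise at the median level. We guess the excess noise in the much noisier directions and reweight in the others. The weights have size $e^{O(\Gamma)}$.

For (b), let $P$ be a product of two random codebooks, one for $a$ and one for $b$. Two players holding one codebook each can answer base queries separately, because isotropic noise respects the product. Anisotropic noise correlates the two halves. We choose the codebook sizes so that each player has $e^{\Omega(J)}$ plausible codewords, while only one *pair* is plausible. Denoising finds that pair, and this solves set disjointness.

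*Remark.* Part (b) counts all queries, including those made before the observation arrives. It therefore also bounds the cost of training a score network from the base oracle.

### 3.1 Application: low-rank rewards

Lemma 3.2 also handles nonlinear rewards, even when the proximal map is discontinuous.

**Theorem 3.4.** *Let $r(x)=f(Ax)$ be $L$-Lipschitz on $\mathbb R^d$, where $A$ is known and has rank $k$. Fix $\alpha>0$ and set $M=(1+12L^2/(\lambda\alpha))^k$. There is an $\alpha$-optimal law with the following property. Given the base oracle and values of $r$, an $\epsilon$-denoiser for it at any level $\sigma$ can be evaluated in time*
$$\mathrm{poly}(d,C,L,1/\lambda,1/\alpha,\sigma,1/\sigma,1/\epsilon,M).$$

## 4 Explicit hard instances via cryptography

An oracle lower bound leaves open whether access to the model's weights would help. We now show that the desired score network may not exist.

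Call a sequence of laws on $\mathbb R^d$, with $d\to\infty$, *$\eta$-hard* if it has no polynomial-size family of randomized circuits giving $d^{1/2-\eta}$-denoisers at all levels $\sigma\in[1/d,1]$. The circuit may depend on $\sigma$, and reads its input to polynomially many bits. Our laws are supported in $\mathcal B(O(\sqrt d))$, so the zero map already has error $O(\sqrt d)$.

### 4.1 Arbitrarily weak quadratic rewards

We use the following form of the LPN assumption. Let $s\in\mathbb F_2^n$ and $A\in\mathbb F_2^{n^2\times n}$ be uniform, and let $e$ have independent $\mathrm{Ber}(1/8)$ entries. Then no polynomial-size circuit family recovers $s$ from $(A,As+e)$ with probability at least $1/2$ for all large $n$.

**Theorem 4.1.** *Assume LPN, and fix $\eta>0$ and a rational $\gamma>0$. On $\mathbb R^{d/2}\times\mathbb R^{d/2}$, let*
$$r(a,b)=-\tfrac{\gamma\lambda}2\|a-b\|^2.$$
*There are bases $P$ supported in $\mathcal B(O(\sqrt d))$ such that:*

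1. *circuits of size polynomial in $d$, $\ell$ and the input length compute $m_P(y,\sigma)$ to $\ell$ bits at every $(y,\sigma)$;*
2. *the Wasserstein-aligned laws are $\eta$-hard.*

Here $T$ has eigenvalues $1$ and $1/(1+\gamma)$. The key step is that this slight anisotropy can reveal the AND of two independent bits and essentially nothing else.

**Lemma 4.2 (AND gadget).** *Fix $\gamma>0$, and take the reward above on $\mathbb R^h\times\mathbb R^h$. For large $h$, there are codebooks $\mathcal C_0,\mathcal C_1,\mathcal C_0',\mathcal C_1'\subset\mathcal B(O(\sqrt h))$, of size $e^{O(h)}$ and with $O(h)$-bit coordinates, with the following property. Let $\Lambda_{uv}$ be the law of $T(a,b)+Z/\kappa$, where $a$ and $b$ are independent and uniform on $\mathcal C_u$ and $\mathcal C'_v$. Then*
$$\mathrm{TV}(\Lambda_{uv},q_0)\le e^{-\Omega(h)}\ \text{ if }uv=0,\qquad \mathrm{TV}(\Lambda_{11},q_0)\ge1-e^{-\Omega(h)}.$$

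With $h=O(\log n)$, the codebooks can be enumerated. We place shares of an LPN secret on the left and noisy parity checks on the right. Each side is easy to denoise by dynamic programming, but the ANDs between them encode an LPN instance.

### 4.2 Concave rewards on the cube

**Theorem 4.3.** *Assume that there are one-way functions secure against polynomial-size circuits, and fix $\eta>0$. Let $P$ be uniform on $[-1,1]^d$. There are concave rewards, computable in polynomial time and with $\mathrm{poly}(d)$-Lipschitz gradients, such that:*

1. *the KL-aligned laws have $\epsilon$-denoisers running in time $\mathrm{poly}(d,\sigma,1/\sigma,1/\epsilon)$;*
2. *the Wasserstein-aligned laws are $\eta$-hard.*

The proximal map writes the image of a seed under a one-way function into oscillations of wavelength about $\xi$. Concavity forces the seed itself to survive, but only at scale about $\xi^2$. Noise between these two scales hides the seed and leaves its image visible. Appendix C contains the proofs for this section.

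## 5 Conclusion

KL alignment commutes with conditioning on a noisy observation, so its samplers yield scores. Wasserstein alignment does not commute with it, and for concave quadratic rewards $\Gamma$ measures the resulting cost. Of the two reward classes that [MRR26b] shows to be tractable for Wasserstein sampling, low-rank rewards remain tractable for scores and concave rewards do not.

Our lower bounds concern the minimizer of the score-matching loss. They do not obstruct other representations of the aligned law, such as the base sampler followed by $T$. It remains open to find the analogue of $\Gamma$ for general concave rewards, and to decide whether Theorem 4.3 can hold with a well-conditioned proximal map.

## A Relegated preliminaries

**Proof of Lemma 2.3.** The function $z\mapsto r(z)-\lambda\|z-x\|^2$ is $2\lambda$-strongly concave. It therefore falls short of its maximum by at least $\lambda\|z-T(x)\|^2$. Couple $W'\sim Q'$ optimally with $X\sim P$, and put $W=T(X)$. Then $\mathbb E\|W-W'\|^2\le\Delta^2$.

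Let $Y=W+\sigma Z$ and $Y'=W'+\sigma Z$. Conditioning on $(W,W')$ shows that $(W',Y)$ and $(W',Y')$ are within total variation $\Delta/\sigma$. The conditional laws of $W'$ in these two pairs are thus within $2\Delta/\sigma$ on average. This gives

$$\mathbb E\|\hat m(Y)-m_{Q'}(Y,\sigma)\|^2\le\epsilon^2+4C^2\Delta/\sigma,\qquad \mathbb E\|m_{Q'}(Y,\sigma)-\mathbb E[W'|Y]\|^2\le8C^2\Delta/\sigma.$$

Jensen's inequality gives $\mathbb E\|\mathbb E[W'|Y]-m_Q(Y,\sigma)\|^2\le\Delta^2$. Combine the three bounds. ∎

We also need the standard reduction from posterior sampling to denoising (compare [CCL+23, MV25]).

**Lemma A.1.** *Let $W\sim Q$ lie in $\mathcal B(C)$, let $Y=W+\sigma Z$, and let $\sigma'<\sigma$. From $Y$ and $\lceil C^2/\epsilon^2\rceil$ calls to $\epsilon$-denoisers at levels in $[\sigma',\sigma]$, one can generate $\hat W$ such that $(Y,\hat W)$ is within total variation $\epsilon/\sigma'$ of $(Y,W+\sigma'Z')$. Here $Z'$ is a standard Gaussian independent of $W$.*

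*Proof.* Let $\theta_t$ be $tW$ plus a standard Brownian motion, and identify $Y$ with $\theta_t/t$ at $t=\sigma^{-2}$. In its own filtration, $\theta$ is a unit diffusion with drift $m_t=m_Q(\theta_t/t,t^{-1/2})$, and $m_t$ is a martingale.

Run the Euler scheme on $[\sigma^{-2},\sigma'^{-2}]$ with $\lceil C^2/\epsilon^2\rceil$ equal steps of length $\zeta$, using the given denoisers projected onto $\mathcal B(C)$. Let $s_j$ be the grid times. By Girsanov's theorem and orthogonality of martingale increments, the KL divergence between the two path laws is at most

$$\sum_j\zeta\big(\mathbb E\|m_{s_{j+1}}-m_{s_j}\|^2+\epsilon^2\big)\le\zeta C^2+\epsilon^2/\sigma'^2\le2\epsilon^2/\sigma'^2.$$

Return $\sigma'^2$ times the endpoint, and apply Pinsker's inequality. ∎

## B Omitted proofs for Section 3

### B.1 Proofs of the main lemmas

**Proof of Lemma 3.2.** First suppose that all steps are exact. Given $Y=y$, the law of $(X,V)$ has density $w$ with respect to the proposal $\nu(dv)P^{y-v,\tau}(dx)$. For any function $G$ with $\|G\|\le1$, splitting $w$ at a threshold $M$ gives

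$$\mathbb E\Big\|\frac1N\sum_jw_jG(X_j,V_j)-\mathbb E[G\mid Y]\Big\|\le\sqrt{M/N}+2\Pr[w>M]=:\zeta.$$

Let $\hat F$ be the output and $\bar w=\frac1N\sum_jw_j$. Then $\hat F=\frac1N\sum_jw_jF(X_j,V_j)+(1-\bar w)\hat F$. Taking $G=F/H$ and $G=1$ bounds the expected error by $2H\zeta$, and hence the mean squared error by $4H^2\zeta$. Since $\Pr[w>M]\le HM^{-1/4}$, this is at most $\epsilon^2/4$ for some $M,N=\mathrm{poly}(H,1/\epsilon)$.

It remains to implement the steps. Outside an event of arbitrarily small inverse-polynomial probability, $\|Y\|$ and all $\|V_j\|$ are polynomially bounded. We have

$$\log\frac{p_\tau(u)}{p_\tau(0)}=\tau^{-2}\int_0^1\langle u,\,m_P(tu,\tau)-tu\rangle\,dt,$$

and $m_P(\cdot,\tau)$ is $C^2/\tau^2$-Lipschitz. A Riemann sum therefore attains any inverse-polynomial accuracy.

By (2), Markov's inequality and a union bound, all $N$ approximate posterior samples can be coupled within any inverse-polynomial distance of exact ones, outside another such event. The Lipschitz assumptions then make the errors in $F$ and in the log-weights at most any prescribed inverse polynomial $\zeta'$. This changes the output by $O(H\zeta')$. On the exceptional events it changes by at most $2H$. ∎

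**Proof of Lemma 3.3.** For a Gaussian pair with correlation $\rho$, the logarithm of the joint density divided by the product of the marginals has law (3). To see this, standardize the pair and take its normalized sum and difference as $G$ and $G'$.

The reference model factorizes over $i\le h$. Apply this fact to $(a_i,\mathbb E[a_i|Y])$, to $(b_i,\mathbb E[b_i|Y])$, and to $(a_i,b_i)$ conditioned on $Y$. This proves the first claim.

The posterior precision along $e_i$ is $\omega_i=1+\kappa^2t_i^2\in[2,2\kappa^2]$. Given $Y$, the variables $a_i$ and $b_i$ therefore have common variance $(\omega_i^{-1}+\omega_{i'}^{-1})/2\ge1/(2\kappa^2)$ and covariance $(\omega_i^{-1}-\omega_{i'}^{-1})/2$. This gives the claims about $\mathcal I$ and about the variances. It also gives

$$J=\sum_{i\le h}\log\cosh\Big(\tfrac12\log\frac{\omega_i}{\omega_{i'}}\Big),\qquad\text{whereas}\qquad\Gamma=\sum_{i\le h}\log\cosh\Big(\log\frac{t_i}{t_{i'}}\Big).$$

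For $t\ge1/\kappa$, the derivative of $\frac12\log(1+\kappa^2t^2)$ with respect to $\log t$ lies in $[\frac12,1]$. Since $\cosh^4(x/2)\ge\cosh x$, we obtain $\Gamma/4\le J\le\Gamma$. ∎

### B.2 Proof of Theorem 3.1(a)

Work in the eigenbasis and apply $T^{-1}$ to the observation. It becomes $Y_i=X_i+s_iZ_i$, where $s_i=\sigma/t_i$. Set

$$\tau=s_{\lceil d/2\rceil},\qquad\rho_i=s_i^2/\tau^2,\qquad c(\rho)=\log\cosh(\tfrac12\log\rho).$$

Since $\tau$ lies between $s_i$ and $s_{i'}$, and $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$, we have $\sum_ic(\rho_i)\le\Gamma$.

Let $S=\{i:\rho_i>3/2\}$. Let $\nu$ be the centered product Gaussian with variance $s_i^2-\tau^2$ for $i\in S$ and zero elsewhere. Apply Lemma 3.2 with

$$g(x,v,y)=\prod_{i\notin S}\frac{\phi_{s_i}(y_i-x_i)}{\phi_\tau(y_i-x_i)},\qquad F(x,v)=Tx.$$

Integrating out $V$ gives the correct law of $(X,Y)$. All hypotheses other than the bound on $\mathbb Ew^{1/4}$ hold with polynomial $H$.

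Given $(X,Y)$, the density of $V$ relative to $\nu$ is

$$U=\prod_{i\in S}\frac{\phi_\tau(Y_i-V_i-X_i)}{\phi_{s_i}(Y_i-X_i)}\le\prod_{i\in S}\sqrt{\rho_i}\,e^{Z_i^2/2}.$$

Consequently,

$$\mathbb E\,\frac{p_\tau(Y-V)}{q(Y)\,U}=\iint p_\tau(y-v)\,\nu(dv)\,dy=1.$$

Gaussian integration gives

$$\mathbb Eg=\prod_{i\notin S}\big(\rho_i(2-\rho_i)\big)^{-1/2},\qquad\mathbb EU^{1/2}\le\prod_{i\in S}\sqrt2\,\rho_i^{1/4}.$$

The ratio of $-\frac12\log(\rho(2-\rho))$ to $c(\rho)$ is bounded on $(0,3/2]$, since its limits at $0$ and $1$ are $1$ and $4$. Likewise $\log(\sqrt2\rho^{1/4})=O(c(\rho))$ for $\rho>3/2$. Both products are therefore $e^{O(\Gamma)}$. Hölder's inequality with exponents $(4,4,2)$ yields

$$\mathbb Ew^{1/4}\le(\mathbb Eg)^{1/4}(\mathbb EU^{1/2})^{1/2}=e^{O(\Gamma)}.\qquad∎$$

### B.3 Proof of Theorem 3.1(b)

We use the following theorem [KS92, Raz92]. Two players hold sets $S_1,S_2\subseteq[n]$ with $|S_1\cap S_2|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$, exchanges $\Omega(n)$ bits.

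Take $K$ large, so that $J\ge(K/4)\log(2d\kappa)$ is large. Set

$$p=\frac1{64d},\qquad M=e^{J/8},\qquad n=\lfloor Mp/8\rfloor,\qquad\delta=\frac1{50\kappa^2}.$$

**Step 1: fixing the likelihood ratios.** The variable (3) has variance $\rho^2\le-\log(1-\rho^2)$. Hence $\log R_1$ and $\log R_2$ have variance at most $h$, and $\log\frac R{R_1R_2}$ has variance at most $2J$.

By Chebyshev's inequality, with probability at least $1/2$, both $\log R_1$ and $\log R_2$ are within $3\sqrt h$ of $\mathcal I$ and $R\ge e^{J/2}R_1R_2$. This range meets at most $64h\le32d$ pairs of unit intervals. So there are integers $k_1,k_2\le\mathcal I+3\sqrt h+1$ for which

$$E_0=\{e^{k_1-1}<R_1\le e^{k_1},\quad e^{k_2-1}<R_2\le e^{k_2},\quad R\ge e^{J/2}R_1R_2\}$$

has probability at least $p$. Let $E=E_0\cap\{\Pr[E_0|Y]\ge p/2\}$. Then $\Pr[E]\ge p/2$. A change of measure gives $\Pr[R_s\le e^{k_s}]\le e^{k_s}$, so $e^{k_s}\ge p$ for $s=1,2$.

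**Step 2: the random base.** Put $N_s=\lceil Me^{k_s}\rceil\le2Me^{k_s}$. Draw $a^1,\dots,a^{N_1}$ and $b^1,\dots,b^{N_2}$ independently from $\mathcal N(0,I_h)$. Let $P$ be uniform on the pairs $(a^i,b^j)$, and let $Y=T(a^1,b^1)+\sigma Z$.

By exchangeability, $Y\sim(T_\#P)*\phi_\sigma$ given $P$. Also, $(a^1,b^1,Y)$ follows the reference model, and $E$ will refer to this triple.

We have $J\le\Gamma\le h\log\kappa$, so $\log N_s=O(d\log(2\kappa))$. By the Gaussian norm tail, some codeword has norm above $C/2$ with probability at most $p/200$. Conditioned on $E$, this probability is at most $0.01$. Call $P$ *valid* if no codeword is that long.

**Step 3: denoising finds the planted pair.** We have $m_{T_\#P}(Y,\sigma)=T\bar x$, where $\bar x$ averages the pairs with weights $R(a^i,b^j,Y)$.

Fix $(a^1,b^1,Y)\in E$. The planted pair has weight at least $e^{k_1+k_2-2+J/2}$. The expected total weight of the other pairs is at most

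$$N_1N_2+N_2e^{k_1}+N_1e^{k_2}\le8M^2e^{k_1+k_2}.$$

Their expected posterior mass is thus at most $60e^{-J/4}$. Let $\hat m$ be the algorithm's output. Markov's inequality gives

$$\Pr\big[P\text{ valid},\ \|\bar x-(a^1,b^1)\|>\delta/4\ \big|\ E\big]\le480\,Ce^{-J/4}/\delta\le0.01,$$

$$\Pr\big[P\text{ valid},\ \|T^{-1}\hat m-\bar x\|>\delta/4\ \big|\ E\big]\le\frac2p\cdot\frac{16\kappa^2\epsilon^2}{\delta^2}\le0.01.$$

Conditioned on $E$, then, with probability at least $0.97$ the base is valid and $T^{-1}\hat m$ is within $\delta/2$ of $(a^1,b^1)$.

**Step 4: decoys.** Let $\pi_y$ be the reference law of $(a,b)$ given $E$ and $Y=y$, with marginals $\pi_y^1$ and $\pi_y^2$. The density of $\pi_y^s$ relative to $\mathcal N(0,I_h)$ is at most $2e^{k_s}/p$. With $\theta_s=pe^{-k_s}/2\le1/2$, we can therefore write

$$\mathcal N(0,I_h)=\theta_s\pi_y^s+(1-\theta_s)\mu_y^s$$

for some law $\mu^s_y$.

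Given $E$ and the planted triple, the remaining codewords on side $s$ can thus be generated as follows. Draw $D_s\sim\mathrm{Bin}(N_s-1,\theta_s)$, then draw $D_s$ codewords from $\pi_Y^s$ and the rest from $\mu_Y^s$. Since $\mathbb ED_s\ge2n$, a Chernoff bound gives $\Pr[D_s<n]\le0.01$.

**Step 5: the protocol.** Using public coins, draw $Y$ from its law given $E$. Then draw $n$ independent pairs $(\tilde a^i,\tilde b^i)\sim\pi_Y$.

Player 1 draws $D_1$ and forms a codebook from:

- the points $\tilde a^i$ with $i\in S_1$;
- $D_1+1-|S_1|$ fresh draws from $\pi_Y^1$;
- $N_1-1-D_1$ draws from $\mu_Y^1$.

Player 2 does the same with the $\tilde b^i$. They answer "disjoint" if some $D_s<n$ or if $P$ is invalid.

Otherwise they run the algorithm on $Y$, using public coins. Since $P$ is a product over orthogonal subspaces, each player can compute one block of $m_P$. A query of cost $\ell$ is answered by exchanging the two rounded blocks, which takes $O(d(\ell+\log d))$ bits. These answers depend only on $P$ and the query, so they form a legitimate oracle.

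Finally, the players find the index $i$ for which $\tilde a^i$ is nearest to the first block of $T^{-1}\hat m$. They answer "intersecting" if and only if $i\in S_1\cap S_2$.

The protocol never errs on disjoint sets. Suppose $S_1\cap S_2=\{i^*\}$. Apart from the event that some $D_s<n$, Step 4 shows that $(P,Y,\tilde a^{i^*},\tilde b^{i^*})$ is distributed as $(P,Y,a^1,b^1)$ given $E$.

By Lemma 3.3, $\pi_Y^1$ has Lebesgue density at most $2\kappa^h/p$. Since $M\le\kappa^h$, the probability that some other $\tilde a^i$ lies within $\delta$ of $\tilde a^{i^*}$ is at most

$$\frac{2n}p(2\delta\kappa)^h\le\tfrac14(2\delta\kappa^2)^h\le0.01.$$

By Step 3, the players find $i^*$ with probability at least $0.94$. The oracle cost is therefore

$$\Omega\Big(\frac n{d\log(2d)}\Big)=\Omega\Big(\frac{e^{\Gamma/32}}{d^2\log(2d)}\Big),$$

which exceeds $e^{\Gamma/40}$ when $K$ is large. ∎

### B.4 Proof of Theorem 3.4

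Put $\Phi_x(v)=r(x+v)-\lambda\|v\|^2$. Its maximizers lie in the ball of radius $L/\lambda$ in the row space of $A$, and $\Phi_x$ is $3L$-Lipschitz on that ball. Take an $\alpha/(6L)$-net $\mathcal V$ of the ball with $|\mathcal V|\le M$. On $\mathcal V$, define

$$\pi(v\mid x)\propto e^{\beta\Phi_x(v)},\qquad\beta=2\log(M)/\alpha.$$

Let $X\sim P$ and $V\sim\pi(\cdot\mid X)$. Restricting to the net loses at most $\alpha/2$, and the softmax loses at most $\log|\mathcal V|/\beta\le\alpha/2$. So the law of $X+V$ is $\alpha$-optimal.

Apply Lemma 3.2 with $\tau=\sigma$, $\nu$ uniform on $\mathcal V$, $g=|\mathcal V|\,\pi(v\mid x)$ and $F=x+v$. The function $\log g$ is $2\beta L$-Lipschitz in $x$, and

$$\mathbb Ew\le M\sum_{v\in\mathcal V}\mathbb E\,\frac{p_\sigma(Y-v)}{q(Y)}\le M^2.\qquad∎$$

## C Proofs and supporting lemmas for Section 4

It suffices to rule out inverse-polynomial accuracy.

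**Lemma C.1.** *Let $Q_n$ be efficiently samplable laws in dimension $d_0=\mathrm{poly}(n)$, with polynomially bounded support. Suppose that, for some $c$, they have no polynomial-size family of $n^{-c}$-denoisers for the levels in $[n^{-c},1]$. Then $Q_n^{\otimes N}$ is $\eta$-hard for some $N=\mathrm{poly}(n)$.*

*Proof.* Suppose we have a $d^{1/2-\eta}$-denoiser for the product, where $d=Nd_0$. Place the input in a random block and fill the other blocks with fresh noisy samples. The error in the chosen block is at most $d^{1/2-\eta}/\sqrt N\le\sqrt{d_0}\,N^{-\eta}$. Choose $N\ge n^c$ so that this is below $n^{-c}/2$. ∎

Taking products of bases and sums of rewards commutes with both forms of alignment. It also preserves the other properties claimed in Theorems 4.1 and 4.3.

### C.1 Proof of Lemma 4.2

Use the reference model. Here $\mathcal I$ and $J$ are positive constant multiples of $h$. Let $\mathcal T$ be the event that $\log R_1$, $\log R_2$ and $\log R$ are within $J/8$ of their means $\mathcal I$, $\mathcal I$ and $2\mathcal I+J$. By (3) and Bernstein's inequality, $\Pr[\mathcal T^c]\le e^{-\Omega(h)}$.

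Draw all codewords independently from $\mathcal N(0,I_h)$. Use $\lceil e^{2\mathcal I+2J}\rceil$ of them for each of $\mathcal C_0,\mathcal C_0'$, and $\lceil e^{\mathcal I+J/4}\rceil$ for each of $\mathcal C_1,\mathcal C_1'$.

Suppose $uv=0$, and let $N,N'$ be the two codebook sizes. The density of $\Lambda_{uv}$ relative to $q_0$ is $\frac1{NN'}\sum_{i,j}R(a^i,b^j,y)$. Replace $R$ by $\tilde R=R\,\mathbf 1_{\mathcal T}$. For fixed $y$, terms sharing neither index are independent, so the resulting average has variance at most

$$\frac{\mathbb E_{a,b}\tilde R^2}{NN'}+\frac{\mathbb E_a(\mathbb E_b\tilde R)^2}N+\frac{\mathbb E_b(\mathbb E_a\tilde R)^2}{N'}\le\frac{e^{2\mathcal I+9J/8}}{NN'}+\frac{e^{\mathcal I+J/8}}N+\frac{e^{\mathcal I+J/8}}{N'}\le3e^{-J/8}.$$

Averaged over $y\sim q_0$, the discarded part has mean $\Pr[\mathcal T^c]$. Hence $\mathbb E\,\mathrm{TV}(\Lambda_{uv},q_0)\le e^{-\Omega(h)}$.

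For $u=v=1$, let $S$ be the set of $y$ such that $R(a^i,b^j,y)\ge e^{2\mathcal I+7J/8}$ for some pair. Then $\mathbb E\Lambda_{11}(S^c)\le\Pr[\mathcal T^c]$. Each $R(a,b,\cdot)$ has mean one under $q_0$, so Markov's inequality and a union bound give $q_0(S)\le4e^{-3J/8}$.

With probability $1-o(1)$, all four total variation bounds hold and every codeword has norm $O(\sqrt h)$. Rounding the coordinates to $O(h)$ bits changes each $\Lambda_{uv}$ by $e^{-\Omega(h)}$. ∎

### C.2 Proof of Theorem 4.1

**The base.** Indices range over $i\in[n^2]$ and $j,l\in[n]$, and sums of bits are taken in $\mathbb F_2$. We draw two independent collections of bits.

- On the *left*, draw $s$ uniformly. Then draw bits $u_{ijl}$ uniformly subject to $\sum_lu_{ijl}=s_j$ for all $i,j$.
- On the *right*, draw bits $A_{ij}$ and $v_{ijl}$ with probability proportional to $\prod_i7^{-e_i}$, where $e_i:=\sum_{j,l}A_{ij}v_{ijl}\in\{0,1\}$.

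Given that row $i$ of $A$ is nonzero, it is uniform among nonzero rows, and $e_i$ is an independent $\mathrm{Ber}(1/8)$ bit. So $(s,A,e)$ is within total variation $O(n^22^{-n})$ of the LPN distribution.

Next we create gadgets, each with a left input bit and a right input bit.

- For each $i,j$, one gadget has inputs $(1,A_{ij})$.
- For each $i,j,l$ and $c\in\{0,1\}$, one gadget has inputs $(\mathbf 1[u_{ijl}=c],\ A_{ij}\mathbf 1[v_{ijl}=c])$.

Encode each input by an independent uniform codeword from the corresponding codebook of Lemma 4.2. Choose $h=O(\log n)$ so that the errors in that lemma are at most $n^{-8}$. Finally, append the coordinates $s/n$ on the left and $n$ zeros on the right. This defines $P=P_{\rm left}\otimes P_{\rm right}$. The map $T$ acts separately on each gadget and on the appended block.

**The base denoiser is easy.** Under isotropic noise, the two sides remain independent. For each encoded bit and each of its two values, we compute the likelihood and the conditional mean by enumerating the codebook. It remains to find the posterior marginals of the bits.

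The left posterior factorizes over $j$ and, given $s_j$, over $i$. Each factor is a chain whose state is the running sum of the $u_{ijl}$. The right posterior factorizes over $i$. Each factor is a chain whose state is the current $A_{ij}$ together with the running sum defining $e_i$.

Forward–backward recursions give all the marginals. They only add, multiply and divide nonnegative numbers. Floating-point arithmetic of polynomial length therefore gives $\ell$ correct bits at every $(y,\sigma)$.

**An aligned denoiser recovers $s$.** Let $Y=TX+Z/\kappa$ with $X\sim P$, and put $\Delta_{ijl}=u_{ijl}+v_{ijl}$. The vector of ANDs carries exactly the following information:

- the matrix $A$;
- the bits $\Delta_{ijl}$ for which $A_{ij}=1$;
- the bits $u_{ijl}$ for which $A_{ij}=1$ and $\Delta_{ijl}=0$.

In particular, it determines $z_i:=\sum_{j,l}A_{ij}\Delta_{ijl}=(As+e)_i$.

By Lemma 4.2, $Y$ determines all $O(n^4)$ ANDs except with probability $O(n^{-4})$. By Hoeffding's inequality and a union bound, $s$ is the only vector satisfying three quarters of the equations $As=z$, except with exponentially small probability. Hence $\mathbb E\|s-\mathbb E[s|Y]\|^2=o(1)$.

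The map $T$ preserves $a+b$. So the two appended halves of the aligned denoiser sum to $\mathbb E[s|Y]/n$. Rounding the output of an $n^{-2}$-denoiser at level $1/\kappa$ therefore recovers $s$ with probability $1-o(1)$.

**The observation can be simulated from $(A,z)$.** Condition on $(s,A,e)$, with no zero row in $A$. The bits $\Delta_{ijl}$ with $A_{ij}=1$ are uniform subject to the row sums $z_i$, and they are independent of $u$.

Except with probability $O(n^32^{-n})$, every pair $(i,j)$ with $A_{ij}=1$ has some $\Delta_{ijl}=1$. In that case at least one share in each sum $\sum_lu_{ijl}$ stays hidden, so the revealed shares are independent uniform bits. We can thus sample the ANDs from $(A,z)$ alone.

Given the ANDs, draw each gadget's observation from $\Lambda_{11}$ if its AND is $1$, and from $q_0$ otherwise. Use pure noise on the appended block, whose true mean has norm at most $n^{-1/2}$. The result $\tilde Y$ satisfies $\mathrm{TV}\big((s,\tilde Y),(s,Y)\big)=o(1)$.

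Applying a polynomial-size $n^{-2}$-denoiser to $\tilde Y$ would therefore solve LPN. Lemma C.1 completes the proof. ∎

### C.3 Proof of Theorem 4.3

**The reward.** Let $F:\{\pm1\}^n\to\{\pm1\}^n$ be one-way; by padding, we may assume it preserves length. Let $\chi:\mathbb R\to[0,1]$ be a $C^2$ piecewise polynomial that vanishes near $0$ and equals $1$ outside $[-n^{-2},n^{-2}]$, with $|\chi'|=O(n^2)$ and $|\chi''|=O(n^4)$. Define

$$G_j(u)=F_j(\operatorname{sgn}u)\prod_{i=1}^n\chi(u_i).$$

Then $G_j$ is $C^2$, with $|G_j|\le1$, $\|\nabla G_j\|=O(n^{5/2})$ and $\|\nabla^2G_j\|_{\rm op}=O(n^5)$.

Set $\xi=1/(\pi n^{11})$ and $\mu=\xi^2n^8$. For $u\in\mathbb R^n$ and $v\in\mathbb R^{n\times n}$, let

$$\psi(u,v)=\frac\mu2\|u\|^2+\frac14\|v\|^2+\frac{\xi^2}8\sum_{j,l}G_j(u)\cos(v_{jl}/\xi).$$

The $vv$ block of the Hessian is diagonal, with entries in $[3/8,5/8]$. The $uu$ block is within $O(\xi^2n^7)$ of $\mu I$ in operator norm. The cross block has squared norm $O(\xi^2n^7)=o(\mu)$. For large $n$, it follows that $\frac\mu2I\preceq\nabla^2\psi\preceq I$.

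Let $\psi^*$ be the convex conjugate of $\psi$, and set

$$r(x)=\lambda\big(\|x\|^2-2\psi^*(x)\big).$$

Since $I\preceq\nabla^2\psi^*\preceq\frac2\mu I$, this reward is concave and has a $\mathrm{poly}(n)$-Lipschitz gradient. Gradient descent evaluates it to any precision in polynomial time. Moreover,

$$r(z)-\lambda\|z-x\|^2=2\lambda\big(\langle z,x\rangle-\psi^*(z)\big)-\lambda\|x\|^2,$$

so the proximal map is $T=\nabla\psi$. It maps the cube into itself.

**KL alignment.** Each posterior of the KL-aligned law is a log-concave density on the cube that we can evaluate up to normalization. Such densities can be sampled in polynomial time [LV06]. Averaging the samples proves the first claim.

**Wasserstein alignment.** Let $(u,v)$ be uniform on the cube, and put $z=F(\operatorname{sgn}u)$. With probability at least $1-2/n$, every $|u_i|$ is at least $2n^{-2}$. On this event,

$$T(u,v)=\Big(\mu u,\ \big(\tfrac12v_{jl}-\tfrac\xi8z_j\sin(v_{jl}/\xi)\big)_{j,l}\Big).\tag{4}$$

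Take $\sigma=\xi/n$ and $Y=T(u,v)+\sigma Z$. From $z$ alone, generate $\tilde Y$ by using (4) with a fresh $v$, replacing the first block by zero, and adding noise at level $\sigma$. Since $\mu\sqrt n/\sigma=o(1)$, the pairs $(z,Y)$ and $(z,\tilde Y)$ are within total variation $o(1)$.

The observation determines $z$. Indeed, $\vartheta=v_{jl}/\xi$ is uniform modulo $2\pi$, so

$$\mathbb E\big[\cos(2\tilde Y_{jl}/\xi)\ \big|\ z\big]=z_j\,e^{-2/n^2}\,\mathbb E\big[\sin\vartheta\,\sin(\tfrac14\sin\vartheta)\big].$$

The last expectation is a positive constant. Define $D(y)_j=\operatorname{sgn}\sum_l\cos(2y_{jl}/\xi)$. By Hoeffding's inequality, $D(\tilde Y)=z$ with probability $1-o(1)$, and hence the same holds for $D(Y)$.

Set $\sigma'=\mu n^{-3}$. Suppose there are polynomial-size $(\sigma'/n)$-denoisers at all levels in $[\sigma',\sigma]$. By (4), the first block of $T(u,v)+\sigma'Z'$ has sign vector $\operatorname{sgn}u$ with probability $1-o(1)$. Lemma A.1 then gives a polynomial-size circuit that maps $Y$ to some $\hat s$ with $F(\hat s)=D(Y)$, with probability $1-o(1)$.

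Run on $\tilde Y$ instead, this circuit returns a preimage of $z$ with probability $1-o(1)$. This contradicts the one-wayness of $F$, and Lemma C.1 completes the proof. ∎
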